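\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[shortlabels]{enumitem}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\newcommand{\LL}{\mathcal L}
\newcommand{\MM}{\mathcal M}
\newcommand{\conj}[1]{\overline{#1}}
\renewcommand{\subset}{\subseteq}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{prob}{Problem}
\newtheorem*{known}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title[Optimal sampling for SOS programs]{Optimal sampling of algebraic varieties\\ for sum of squares programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

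\begin{document}

\begin{abstract}
Cifuentes and Parrilo showed that $\lceil D/2\rceil$ generic complex samples of an irreducible variety determine the elements of a $D$-dimensional space of real polynomials. This result justifies their sampling approach to sum of squares (SOS) programs. We strengthen it in two ways. First, we remove irreducibility: we characterize the allocations of samples to components that succeed, and we give a formula and an algorithm for the smallest sample set. Second, we show that tangential derivatives bring the count for degree~$2d$ polynomials on an $m$-dimensional irreducible variety in $\C^n$ down to the optimal $\lceil D/(2m+2)\rceil$. This holds for all $d\geq4$ above an explicit threshold that depends only on $n$ and $m$, and the threshold is sharp up to one value of~$d$. The underlying result extends the Alexander--Hirschowitz theorem to all irreducible varieties, uniformly in their degree and singularities.
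\end{abstract}

\maketitle

\section{Introduction}

Let $\V\subset\C^n$ be a variety defined by real polynomials, and let $\LL_k\subset\R[\V]$ be the space of functions on $\V$ given by real polynomials of degree at most~$k$. One can prove that $p\in\LL_{2d}$ is nonnegative on $\V\cap\R^n$ by exhibiting a sum of squares $F$, of degree at most $2d$, that agrees with $p$ on~$\V$. Cifuentes and Parrilo~\cite{CP} compute such an $F$ with a semidefinite program (SDP) that imposes $p=F$ only on a finite set $Z\subset\V$ of complex samples.

For a subspace $\LL\subset\R[\V]$, the pair $(\LL,Z)$ is called \emph{poised} if no nonzero element of $\LL$ vanishes on~$Z$. When $(\LL_{2d},Z)$ is poised, every solution of the sampled SDP is a valid certificate. Since each sample may cost a path tracking computation, we are led to the following.

\begin{prob}
Given a variety $\V$ and a subspace $\LL\subset\R[\V]$ of dimension $D$, find the fewest samples that determine the elements of~$\LL$.
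\end{prob}

The main theorem of \cite[\S5.3]{CP} treats $\V=\W\cup\conj\W$ with $\W$ irreducible, and states that $\lceil D/2\rceil$ generic samples are poised. For a union of $r$ such pieces, the bound in \cite[\S5.5]{CP} is $r\lceil D/2\rceil$. Finding small poised sets in zero-dimensional varieties is posed as an open problem in \cite[\S6]{CP}.

\subsubsection*{Tangent samples}
A complex value carries two real numbers, so values alone cannot beat $D/2$. However, a sampler usually knows the tangent space at the point it returns, through the Jacobian of the parametrization or of the equations. We may therefore also match the tangential derivatives of $p$ and~$F$. If $m:=\dim\V$, such a \emph{tangent sample} gives $2m+2$ real conditions. Whether these conditions are independent turns out to be governed by the numbers
\begin{equation}\label{eq:theta}
\theta_k:=\frac{m+1}{2}\,\frac{\binom{n-m+1+k}{k}}{\binom{n+k}{k}}
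=\frac{m+1}{2}\prod_{i=1}^k\Bigl(1-\frac{m-1}{n+i}\Bigr).
\end{equation}

\subsubsection*{Contributions}
Our results are the following.
\begin{itemize}
\item For arbitrary $\V$ and $\LL$, we determine exactly which numbers of generic samples on the components give a poised set (Theorem~\ref{thm:hall}). The case $r=1$ is the theorem of~\cite{CP}.
\item We give a formula for the size of the smallest poised set, and an algorithm that finds one (Theorem~\ref{thm:minmax}, Corollary~\ref{cor:alg}). The size never exceeds $(D+r)/2$.
\item For irreducible $\V$ and arbitrary $\LL$, we determine the number of tangent samples needed up to an additive $\lceil m/4\rceil$ (Theorem~\ref{thm:approx}).
\item For irreducible $\V$ and $\LL=\LL_{2d}$, we prove that exactly $\lceil D/(2m+2)\rceil$ tangent samples are needed whenever $d\geq4$ and $\theta_{2d-1}\leq1$ (Theorem~\ref{thm:exact}). This covers every variety of codimension at most $4d-4$. For $2\leq m<n$ and $d\geq4$, the count fails on some smooth variety whenever $\theta_{2d+1}\geq1$ (Example~\ref{ex:sharp}).
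\end{itemize}

\subsection*{Related work}

Nezvadovitz and Rosen~\cite{NR} recently extended sampling SOS to inequalities and sparse problems. They handle a reducible variety by sampling a larger irreducible one, and they prune redundant samples numerically. Sampling conditions that involve both the individual components and their union appear in~\cite{ZJ}, for the recovery of hypersurfaces. Our results on reducible varieties rest on matroid theorems of Rado~\cite{Rado} and Lov\'asz~\cite{Lovasz}. What we add is the passage to conjugate pairs of points moving on the components.

Tangent samples lead to interpolation with double points. Alexander and Hirschowitz solved this problem for $\V=\C^n$~\cite{AH95}. They later treated an arbitrary projective variety in all degrees beyond a bound depending on that variety~\cite{AH00}. Our bound depends only on $n$ and $m$, and we are not aware of a published bound of this kind. The obstruction that makes it sharp, a cone over a curve, is classical; see~\cite{CC}.

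Several ideas in our proofs come from this literature. Lemma~\ref{lem:stat} is a dual form of the stationarity argument of \AA dlandsvik~\cite{Ad} and Nenashev~\cite{Nen}. Blomenhofer and Casarotti~\cite{BC,BC2} used it to obtain counts with a small additive error for invariant varieties in irreducible representations. We replace their symmetry assumption by an estimate on linear sections, a weak form of Green's restriction theorem~\cite{Green}. Stationarity bounds were combined with the differential Horace method of~\cite{AH95} in~\cite{ABGO}, for Segre--Veronese varieties. Our use of the Horace method follows~\cite{Chandler,BO}. The idea of colliding some of the points, while controlling two consecutive orders of vanishing at the collision, is taken from Galuppi and Oneto~\cite{GO}, although our collision is a different one.

\subsection*{Solution outline}
The exact count of tangent samples is obtained in three steps.
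\begin{enumerate}[(i)]
\item \textit{Approximation:} up to a bounded error, dependencies come only from subspaces that define maps with positive-dimensional fibers.
\item \textit{Restriction:} such subspaces of $\LL_k$ inject into a linear section, so they are small.
\item \textit{Collision:} the remaining error is removed by letting boundedly many points collide.
\end{enumerate}
Section~\ref{s:prelim} collects the background, and Section~\ref{s:red} treats reducible varieties. Section~\ref{s:tangent} carries out steps (i) and (ii), and Section~\ref{s:exact} step (iii). Examples are given in Section~\ref{s:ex}.

\section{Preliminaries}\label{s:prelim}

\subsection{Genericity}
A property holds for a \emph{general} point of an irreducible variety if it holds on a nonempty Zariski open set. Sample sets are tuples, and may contain repetitions.

\begin{defn}
Let $Y$ be an irreducible variety. A property of $Z\in Y$ holds \emph{c-generically} if it holds whenever $\Phi(Z,\conj Z)\neq0$, for some polynomial $\Phi$ such that $\Phi(Z,\conj Z)$ is not identically zero on~$Y$.
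\end{defn}

We take for $Y$ a product with one irreducible factor per sample. For a single component this is the notion in~\cite{CP}. For several components we use one polynomial in all the samples, whereas~\cite{CP} uses one per component. A c-generic property holds with probability one if the samples are drawn independently from distributions with densities.

\begin{lem}\label{lem:conj}
If $\Omega\subset Y\times\conj Y$ is a nonempty Zariski open set, then $(Z,\conj Z)\in\Omega$ c-generically.
\end{lem}
\begin{proof}
Choose a polynomial $\Phi$ that is nonzero on $Y\times\conj Y$ and vanishes on the complement of~$\Omega$. Let $\psi$ be a holomorphic chart of $Y$, defined on a ball around the origin. The holomorphic function $\Psi(a,b):=\Phi(\psi(a),\conj{\psi(\conj b)})$ is nonzero, since $Y\times\conj Y$ is irreducible. Its Taylor coefficients are those of $\Psi(a,\conj a)$ as a series in $a,\conj a$. Hence $\Psi(a,\conj a)$ is not identically zero.
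\end{proof}

\subsection{Three known theorems}

\begin{known}[Rado, in defect form \cite{Rado,Perfect}]
Let $(A_\alpha)_{\alpha\in\Lambda}$ be finitely many nonempty subsets of a finite-dimensional vector space. The largest dimension spanned by a choice of one vector from each $A_\alpha$ is the minimum over $J\subset\Lambda$ of
\[
g(J):=\dim\operatorname{span}\bigcup_{\alpha\in J}A_\alpha+|\Lambda\setminus J|.
\]
\end{known}

Given a finite family of subspaces $E_\alpha$ of dimension at most two, a \emph{matching} is a subfamily of two-dimensional members whose sum is direct.

\begin{known}[Lov\'asz {\cite{Lovasz}, \cite[Ch.~11]{LP}}]
The largest size of a matching is the minimum of
\[
\dim K+\sum_j\Bigl\lfloor\tfrac12\dim\Bigl(\bigl(K+\textstyle\sum_{\alpha\in P_j}E_\alpha\bigr)/K\Bigr)\Bigr\rfloor
\]
over all subspaces $K$ and all partitions $\{P_j\}$ of the family.
\end{known}

A largest matching can be found with polynomially many arithmetic operations~\cite{GS}.

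A form is \emph{singular} at a point if all its partial derivatives vanish there.

\begin{known}[Alexander--Hirschowitz \cite{AH95,BO}]
Let $k\geq4$. Being singular at $s$ general points of $\PP^m$ imposes $\min\{s(m+1),\binom{m+k}{k}\}$ conditions on forms of degree $k$, unless $k=4$ and $(m,s)$ is $(2,5)$, $(3,9)$ or $(4,14)$.
\end{known}

\section{Sampling reducible varieties}\label{s:red}

In this section we use values only. Write $\V=\V_1\cup\dots\cup\V_r$, where $\V_i=\W_i\cup\conj{\W_i}$ and $\W_i$ is irreducible, possibly a point. Fix $\LL\subset\R[\V]$ of dimension~$D\geq1$. For $I\subset\{1,\dots,r\}$ put
\[
\V_I:=\bigcup_{i\in I}\V_i,\qquad
\LL[I]:=\{f\in\LL: f|_{\V_j}=0\text{ for all }j\notin I\}.
\]
We write $\LL|_X$ for the real vector space of restrictions to a subset~$X$.

\subsection{Allocating the samples}

\begin{thm}\label{thm:hall}
Let $s_1,\dots,s_r\geq0$, and consider sample sets $Z\in\W_1^{s_1}\times\dots\times\W_r^{s_r}$. If
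\begin{equation}\label{eq:hall}
2\sum_{i\in I}s_i\geq\dim\LL[I]\qquad\text{for all }I\subset\{1,\dots,r\},
\end{equation}
then $(\LL,Z)$ is poised c-generically. Otherwise it is never poised.
\end{thm}
\begin{proof}
A sample from $\W_i$ imposes at most two real conditions on $\LL[I]$, and none if $i\notin I$. So \eqref{eq:hall} is necessary.

Assume \eqref{eq:hall}, and let $b(x)$ be a vector whose entries form a basis of~$\LL$. Let $\Lambda$ consist of the triples $(i,j,\pm)$ with $1\leq j\leq s_i$. Define subsets of $\C^D$ by $A_{(i,j,+)}:=b(\W_i)$ and $A_{(i,j,-)}:=b(\conj{\W_i})$. The function $g$ in Rado's theorem satisfies
\[
g(J\cup J')+g(J\cap J')\leq g(J)+g(J').
\]
Its minimizers are therefore closed under unions. The largest minimizer $J$ is invariant under every permutation of $\Lambda$ that preserves~$g$. These include permuting the indices $j$ for fixed $(i,\pm)$. They also include flipping all signs at once, because $b(\conj z)=\conj{b(z)}$.

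It follows that $\Lambda\setminus J$ consists of all triples with $i$ in some set $I$. We put into $I$ every index with $s_i=0$. Then
\[
g(J)=D-\dim\LL[I]+2\sum_{i\in I}s_i\geq D.
\]
Let $Y:=\prod_i\W_i^{s_i}$. By Rado's theorem there is a pair $(Z,Z')\in Y\times\conj Y$ whose evaluation vectors span~$\C^D$. This is an open condition, so by Lemma~\ref{lem:conj} it holds c-generically with $Z'=\conj Z$. A real polynomial that vanishes on $Z$ also vanishes on $\conj Z$, so $(\LL,Z)$ is poised.
\end{proof}

\subsection{The smallest poised set}

Let $S_{\min}$ be the least size of a poised set in $\V$, generic or not. For $z\in\V$, let $E_z\subset\LL^*$ be spanned by the real and imaginary parts of evaluation at~$z$. Poisedness means that $\sum_{z\in Z}E_z=\LL^*$. We need the standard analogue of Gallai's identity \cite[Ch.~11]{LP}.

\begin{lem}\label{lem:gallai}
Let $(\LL,Z)$ be poised, and let $\nu$ be the largest size of a matching in $(E_z)_{z\in Z}$. The smallest poised subset of $Z$ has $D-\nu$ samples.
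\end{lem}
\begin{proof}
Start from a largest matching, and add samples that enlarge the span until it is~$\LL^*$. At most $D-2\nu$ are added. Conversely, list the samples of a poised subset~$Z'$. Those that raise the dimension of the span by two form a matching, so $D\leq|Z'|+\nu$.
\end{proof}

\begin{thm}\label{thm:minmax}
We have
\begin{equation}\label{eq:minmax}
S_{\min}=\max_{\MM,\,\pi}\Bigl\{\dim\MM-\sum_{B\in\pi}\bigl\lfloor\tfrac12\dim\MM|_{\V_B}\bigr\rfloor\Bigr\},
\end{equation}
where $\MM$ ranges over the subspaces of $\LL$, and $\pi$ over the partitions of $\{1,\dots,r\}$.
\end{thm}
\begin{proof}
A set that is poised for $\LL$ is poised for~$\MM$. A matching in $\MM^*$ has at most $\lfloor\frac12\dim\MM|_{\V_B}\rfloor$ samples in $\V_B$. So Lemma~\ref{lem:gallai}, applied to $\MM$, shows that $S_{\min}$ is at least the right side.

For the converse we apply Lov\'asz's theorem to a large sample set, and then show that its partition can be replaced by a partition of the components. Let $\mathcal F_i$ be the complex span of the functions $f(z)g(z')$ on $\W_i\times\conj{\W_i}$, for $f,g\in\LL$. Since $\dim\mathcal F_i\leq D^2$, no nonzero element vanishes at $D^2$ general points. By Lemma~\ref{lem:conj}, there is a tuple $Z_i$ of $(D+1)D^2$ samples in $\W_i$ with the following property:
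\begin{equation}\label{eq:uniform}
\text{if $\Phi\in\mathcal F_i$ and $\Phi(z,\conj z)=0$ for $D^2$ entries $z$ of $Z_i$, then $\Phi=0$.}
\end{equation}
Taking $\Phi=f(z)f(z')$, we see that any $f\in\LL$ that vanishes at $D^2$ entries of $Z_i$ vanishes on~$\V_i$. In particular, $Z:=(Z_1,\dots,Z_r)$ is poised.

Let $K$ and $\{P_j\}$ attain the minimum $\nu$ in Lov\'asz's theorem for $(E_z)_{z\in Z}$. Put $\MM:=K^\perp$ and $n_j:=\dim\MM|_{P_j}$. By Lemma~\ref{lem:gallai},
\[
S_{\min}\leq D-\nu=\dim\MM-\sum_j\lfloor n_j/2\rfloor.
\]
At most $\nu\leq D$ classes have $n_j\geq2$. Hence, for each $i$, one of two cases occurs.
\begin{itemize}
\item Some class $P_j$ contains $D^2$ entries of $Z_i$. We then assign $i$ to one such~$j$. Every $f\in\MM$ that vanishes on $P_j$ vanishes on~$\V_i$.
\item Otherwise, at least $D^2$ entries of $Z_i$ lie in classes with $n_j\leq1$. At these entries $f(z)g(\conj z)-g(z)f(\conj z)=0$ for all $f,g\in\MM$. By \eqref{eq:uniform} the same holds for every $z\in\W_i$, so no sample of $\W_i$ imposes two conditions on~$\MM$. Theorem~\ref{thm:hall} with $r=1$ and $D=2$ then gives $\dim\MM|_{\V_i}\leq1$.
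\end{itemize}
Let $\pi$ consist of the nonempty sets $B_j$ of indices assigned to $j$, together with singletons for the indices of the second kind. Then $\dim\MM|_{\V_{B_j}}\leq n_j$, and those singletons contribute zero to the sum in~\eqref{eq:minmax}. So the value of $(\MM,\pi)$ is at least~$S_{\min}$.
\end{proof}

\begin{cor}\label{cor:alg}
We have $D/2\leq S_{\min}\leq(D+r)/2$. The following procedure returns, c-generically, a poised set of size~$S_{\min}$.
\begin{enumerate}[(1)]
\item Draw $\lceil D/2\rceil$ samples from each $\W_i$, and evaluate a basis of $\LL$ on them.
\item Find a largest matching among the spaces $E_z$.
\item Add samples that enlarge the span, one at a time, until it equals $\LL^*$.
\end{enumerate}
Steps (2) and (3) take a number of arithmetic operations polynomial in $r$ and~$D$.
\end{cor}
\begin{proof}
The lower bound is clear. The spaces $\LL[\{1,\dots,i\}]|_{\V_i}$ have dimensions $D_i$ that add up to~$D$. By Theorem~\ref{thm:hall}, the $i$-th one has a poised set of size $\lceil D_i/2\rceil$. An element of $\LL$ that vanishes on all these sets vanishes on $\V_r$, then on $\V_{r-1}$, and so on. This gives the upper bound.

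Take a smallest poised set. After conjugating some samples, we can split it into $s_i$ samples in each~$\W_i$. Then \eqref{eq:hall} holds, and it still holds for $s_i':=\min\{s_i,\lceil D/2\rceil\}$. By Theorem~\ref{thm:hall}, the first $s_i'$ samples drawn from each $\W_i$ form a poised set c-generically. Now apply Lemma~\ref{lem:gallai} and its proof.
\end{proof}

\begin{rem}[Finite varieties]
For a zero-dimensional variety whose points are listed, Corollary~\ref{cor:alg} solves optimally the problem of small poised sets from \cite[\S6]{CP}. It does not remove the cost of listing the points.
\end{rem}

\section{Sampling with tangents}\label{s:tangent}

In this section and the next, $\V\subset\C^n$ is irreducible of dimension $m\geq1$. We put
\[
e:=m+1,\qquad c:=n-m.
\]
The statements about complex subspaces of $\C[\V]$ do not require $\V$ to be defined over~$\R$.

\subsection{Tangent SDP}

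For a smooth point $x\in\V$, let $J_xf:=(f(x),df|_{T_x\V})$, an element of an $e$-dimensional space.

\begin{defn}
Let $Z$ consist of smooth points. The pair $(\LL,Z)$ is \emph{tangent-poised} if no nonzero $f\in\LL$ has $J_zf=0$ for all $z\in Z$.
\end{defn}

Let $u(x)$ be a vector that spans $\LL_d$. For each $z\in Z$, and each $\xi$ in a basis of $T_z\V$, we ask a real matrix $Q\succeq0$ to satisfy
\[
p(z)=u(z)^TQ\,u(z),\qquad \partial_\xi p(z)=2\,u(z)^TQ\,\partial_\xi u(z).
\]
If $(\LL_{2d},Z)$ is tangent-poised, these constraints force $p=u^TQu$ on~$\V$. The real constraint matrices have rank at most four, and $p$ may still be given by a straight-line program. The number of independent scalar constraints remains~$D$; what decreases is the number of points to be sampled.

For a finite-dimensional complex subspace $L\subset\C[\V]$ and a tuple $\mathbf x$ of $t$ smooth points, let $L(\mathbf x):=\{f\in L:J_{x_i}f=0\text{ for all }i\}$. Define
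\[
\delta_t(L):=\min_{\mathbf x}\dim L(\mathbf x),\qquad
\rho(L):=\max_y\dim J_y(L),\qquad
\mu(L):=\max_{0\neq M\subset L}\frac{\dim M}{\rho(M)}.
\]
The first two extrema are attained at general points. For $M\neq0$, dividing by a nonzero element of $M$ shows that $\rho(M)-1$ is the dimension of the image of the rational map $\phi_M:\V\dashrightarrow\PP(M^*)$. In particular, $\rho(M)=1$ only if $\dim M=1$.

Let $L=\LL\otimes\C$. The space $L(Z,\conj Z)$ is stable under conjugation, so it is zero exactly when $(\LL,Z)$ is tangent-poised. Lemma~\ref{lem:conj} now gives
\begin{equation}\label{eq:transfer}
\begin{gathered}
\text{if $\delta_{2S}(L)=0$, then $S$ c-generic samples are tangent-poised;}\\
\text{otherwise no $S$ samples are.}
\end{gathered}
\end{equation}

\subsection{Counting conditions}

Write $\delta_t:=\delta_t(L)$ and $\rho_t:=\delta_t-\delta_{t+1}$. Then $\rho_t=\dim J_y(L(\mathbf x))$ for general $(\mathbf x,y)$. Hence $\rho(L)=\rho_0\geq\rho_1\geq\cdots$, and $\rho_t\geq1$ as long as $\delta_t\geq1$.

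\begin{lem}[cf.\ \cite{Ad,Nen,BC}]\label{lem:stat}
If $\rho_t=\rho_{t+1}$, there is a subspace $M\subset L$ with $\rho(M)=\rho_t$ and $\dim M=\delta_t+t\rho_t$.
\end{lem}
\begin{proof}
Let $x_1,\dots,x_{t+1},y$ be general. Omitting one $x_i$ can only enlarge $J_y(L(x_1,\dots,x_{t+1}))$. By hypothesis it does not change the dimension, so it does not change the space. Exchanging one point at a time, we get
\[
J_y(L(\mathbf x))=J_y(L(\mathbf x')),\quad\text{of dimension }\rho_t,
\]
for general $t$-tuples $\mathbf x,\mathbf x'$ and general~$y$.

Fix a general $\mathbf x'$. There is a dense open set $G$ such that, for each $\mathbf x\in G$, this equality holds for general~$y$. Let $M:=\sum_{\mathbf x\in G}L(\mathbf x)$. Finitely many summands suffice, so $J_y(M)=J_y(L(\mathbf x'))$ for general $y$, and $\rho(M)=\rho_t$.

Moreover $M(\mathbf x)=L(\mathbf x)$ for $\mathbf x\in G$, so $\delta_i(M)=\delta_i$ for $i\geq t$. The nonincreasing sequence $\delta_i(M)-\delta_{i+1}(M)$ thus equals $\rho_t$ at $i=0$ and at $i=t$, and hence in between. Summing over $0\leq i<t$ gives the formula for $\dim M$.
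\end{proof}

\begin{lem}\label{lem:count}
Let $t\geq0$ be an integer.
\begin{enumerate}[(a)]
\item If $\dfrac{\dim M}{\rho(M)}+\dfrac{\rho(M)-3}{2}<t$ for all nonzero $M\subset L$, then $\delta_t=0$.
\item If $\dim M\leq t\rho(M)$ for all $M\subset L$ with $\rho(M)\leq m$, then $\delta_t\leq\max\{\dim L-te,\binom e2\}$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Suppose that $\delta_t>0$. Let $j\leq t$ be the largest index such that $j=0$ or $\rho_{j-1}=\rho_j$, and put $\rho:=\rho_j$. There is an $M$ with $\rho(M)=\rho$ and $\dim M=\delta_j+j\rho$: take $M=L$ if $j=0$, and otherwise apply Lemma~\ref{lem:stat} at~$j-1$. Since $\rho_j>\dots>\rho_t\geq1$,
\[
\dim M\geq j\rho+\rho_j+\dots+\rho_t\geq(t+1)\rho-\binom\rho2=\rho\Bigl(t-\frac{\rho-3}2\Bigr).
\]
This contradicts the hypothesis.

(b) If $\rho_t=e$, then $\delta_t=\dim L-te$. Otherwise let $j\geq t$ be the least index with $\rho_j=\rho_{j+1}$, and let $M$ be given by Lemma~\ref{lem:stat} at~$j$. Since $m\geq\rho_t>\dots>\rho_j$,
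\[
\delta_t=\dim M-t\rho(M)+\sum_{i=t}^{j-1}(\rho_i-\rho_j)\leq1+\dots+m=\binom e2.\qedhere
\]
\end{proof}

\subsection{Polynomials of bounded degree}

Let $L_k:=\C[\V]_{\leq k}$ with $k\geq1$, and write $D=H_\V(k):=\dim L_k$. We bound the subspaces of $L_k$ on which $\rho$ is small by restricting them to linear sections.

Let $E$ be the space of forms of degree $k$ on $\PP^n$, and let $I\subset E$ consist of those that vanish on $\V$, so that $L_k=E/I$. For a linear subspace $A\subset\PP^n$, put $g(A):=\dim(E|_A/I|_A)$. Let $g_j$ be the minimum of $g(A)$ over all $A$ of dimension $c+j$; it is attained for general~$A$. Since $\C[\V]$ is a domain,
\[
g_m=D,\qquad g_{m-1}=D-H_\V(k-1).
\]

\begin{lem}\label{lem:section}
Let $1\leq j\leq m$.
\begin{enumerate}[(a)]
\item If $M\subset L_k$ and $\rho(M)=j+1$, then $\dim M\leq g_j$.
\item We have $g_{j-1}\leq\frac{c+j}{c+j+k}\,g_j$. Equivalently, $g_j/\binom{c+j+k}{k}$ is nondecreasing in~$j$.
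\end{enumerate}
\end{lem}
\begin{proof}
(a) Near a general point $x\in\V$, the map $\phi_M$ has constant rank $j$, so its local fibers are manifolds of dimension $m-j$. Choose an affine subspace through $x$, of dimension $c+j=n-(m-j)$, transversal to the fiber. By the implicit function theorem, every nearby subspace $A$ meets every nearby fiber. Choose such an $A$ with $g(A)=g_j$.

An element of $M$ that vanishes at one point of a local fiber vanishes on that whole fiber. So if it vanishes on $\V\cap A$, it vanishes near $x$, and hence is zero. Therefore $M$ injects into $E|_A/I|_A$.

(b) Choose $A$ of dimension $c+j$ with $g(A)=g_j$. The space $E|_A$ is an irreducible representation of the unitary group $U(c+j+1)$; give it an invariant inner product. Let $P$ be the orthogonal projection onto $(I|_A)^\perp$. For a hyperplane $B\subset A$, let $P_B$ be the projection onto the orthogonal complement of the forms that vanish on~$B$. Then
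\[
g_{j-1}\leq g(B)=\dim(\operatorname{im}P\cap\operatorname{im}P_B)\leq\operatorname{tr}(PP_B).
\]
By Schur's lemma, the average of $P_B$ over the unitary group is the scalar $\dim E|_B/\dim E|_A=\frac{c+j}{c+j+k}$. Since $\operatorname{tr}P=g_j$, averaging proves the claim.
\end{proof}

Put $\beta_j:=\binom{c+j+k}{k}/(j+1)$, so that $\theta_k=\beta_1/\beta_m$. Comparing consecutive terms gives
\begin{equation}\label{eq:beta}
\beta_j<\beta_{j-1}\iff(k-1)j<c.
\end{equation}
Thus the sequence first decreases and then is nondecreasing. On any interval, its maximum is attained at an endpoint.

\begin{thm}\label{thm:approx}
Let $\LL\subset\R[\V]$ be any nonzero finite-dimensional subspace, and let $\mu:=\mu(\LL\otimes\C)$. Every tangent-poised set has $2|Z|\geq\mu$, and a c-generic set with $2|Z|\geq\lfloor\mu+m/2\rfloor$ is tangent-poised. For $\LL=\LL_k$ we have
\[
\frac{D}{m+1}\leq\mu\leq\max\{1,\theta_k\}\,\frac{D}{m+1}.
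\]
\end{thm}
\begin{proof}
Each point imposes at most $\rho(M)$ conditions on $M$, so $\delta_t=0$ requires $t\geq\mu$. If $t\geq\lfloor\mu+m/2\rfloor$, then $t>\mu+(e-3)/2$, and $\delta_t=0$ by Lemma~\ref{lem:count}(a). Now use~\eqref{eq:transfer}.

For $\LL_k$, the lower bound comes from $M=L_k$. If $\rho(M)=j+1\geq2$, Lemma~\ref{lem:section} gives $\dim M/\rho(M)\leq(\beta_j/\beta_m)D/e$, and $\beta_j\leq\max\{\beta_1,\beta_m\}$. If $\rho(M)=1$, the ratio is $1\leq D/e$.
\end{proof}

\section{The exact number of tangent samples}\label{s:exact}

We now remove the additive error from Theorem~\ref{thm:approx}.

\begin{thm}\label{thm:exact}
Let $\V\subset\C^n$ be an irreducible variety of dimension $m\geq1$. Let $k\geq8$ satisfy $\theta_{k-1}\leq1$, and let $D=H_\V(k)$. Then
\[
\delta_s(L_k)=\max\{0,\,D-s(m+1)\}\qquad\text{for all }s\geq0.
\]
In particular, if $\V$ is defined over $\R$, a c-generic set $Z$ is tangent-poised for $\LL_k$ if and only if
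\[
|Z|\geq\frac{D}{2(m+1)}.
\]
\end{thm}

\begin{rem}[The degree condition]
By \eqref{eq:beta} in degree $k-1$, the condition $\theta_{k-1}\leq1$ holds whenever $c\leq2k-4$. By \eqref{eq:theta}, when $m\geq n/2$ it already holds for $k$ of order $\log n$. Through Terracini's lemma, the theorem says that the $k$-th Veronese embedding of the projective closure of $\V$ has no defective secant variety.
\end{rem}

For curves the theorem is immediate, because $\rho(M)=\min\{2,\dim M\}$ for every~$M$. We assume from now on that $m\geq2$.

\subsection{A local model}

The error in Lemma~\ref{lem:count}(b) will appear as an unknown space $T$ of leading forms. We need an interpolation statement that holds whatever $T$ is.

Let $N_i:=\binom{m+i}{i}$ and $b_i:=N_i-N_{i-1}=\binom{m-1+i}{i}$. Put $q:=7$ if $m=2$, and $q:=6$ if $m\geq3$. Let $w$ be the least integer such that $w\geq\binom e2$ and $e$ divides $N_q+w$. Then $w\leq m(m+3)/2$. Define integers $\sigma,a,\epsilon,v$ by
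\[
e\sigma=N_q+w,\qquad b_q=m(w+a)+\epsilon\quad(0\leq\epsilon<m),\qquad v=\sigma-w-a-\epsilon.
\]
We claim that
\begin{equation}\label{eq:numerics}
ev+m\epsilon+a=N_{q-1},\qquad a\geq\epsilon,\qquad ev\geq N_{q-2}+e.
\end{equation}
The equality follows from the definitions. For $m=2$ and $m=3$, the tuple $(w,\sigma,a,\epsilon,v)$ is $(3,13,1,0,9)$ and $(8,23,1,1,13)$ respectively, and both inequalities hold.

Let $m\geq4$. Then $(m+1)(m+2)(m+3)(m+4)\geq360m$, which says that $b_6\geq m^2(m+5)/2$. Hence $b_6\geq m(w+m-1)$, and $a\geq m-1\geq\epsilon$. Also $a\leq b_6/m\leq b_5/2$ and $m\epsilon+e\leq m^2+1\leq b_5/2$. Therefore $ev=N_4+b_5-a-m\epsilon\geq N_4+e$.

Let $\Pi\subset\PP^m$ be the hyperplane $x_0=0$. The next statement is the double point case of the differential Horace lemma~\cite{AH95,AH00}. We prove it in the form we need.

\begin{lem}\label{lem:horace}
Let $U$ be a space of forms of some degree at least two on $\PP^m$, and let $y_1,\dots,y_l\in\Pi$, with $l\geq0$. Assume that:
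\begin{enumerate}[(i)]
\item every $f\in U$ that vanishes at all the $y_i$ vanishes on $\Pi$;
\item if $x_0g\in U$ and $g|_\Pi$ is singular at all the $y_i$, then $g=0$.
\end{enumerate}
Then there are $l$ points of $\PP^m$ such that no nonzero element of $U$ is singular at all of them.
\end{lem}
\begin{proof}
Represent $y_i$ by a vector in~$\C^m$. If the conclusion fails, then for each $\tau\neq0$ there is an $f_\tau\in U$ of norm one that is singular at all the points $(\tau,y_i)$. Write $f_\tau=h_\tau+x_0g_\tau$, where $h_\tau$ does not involve~$x_0$.

By Taylor's formula, $h_\tau(y_i)=f_\tau(0,y_i)=O(\tau^2)$ as $\tau\to0$. By (i), evaluation at the $y_i$ is injective on $U|_\Pi$, so $h_\tau=O(\tau^2)$. For $j\geq1$ we have
\[
0=\partial_jh_\tau(y_i)+\tau\,\partial_jg_\tau(\tau,y_i),
\]
and so $\partial_jg_\tau(\tau,y_i)=O(\tau)$. A limit point of $f_\tau$ is therefore a nonzero form $x_0g\in U$ with $g|_\Pi$ singular at all the~$y_i$. This contradicts~(ii).
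\end{proof}

\begin{lem}\label{lem:model}
Let $T$ be any space of forms of degree $q+1$ on $\Pi$ with $\dim T\leq w$. Fix $\sigma$ general points of~$\PP^m$. No nonzero form $f$ of degree $q+1$ with $f|_\Pi\in T$ is singular at all of them.
\end{lem}
\begin{proof}
Take general tuples $\mathbf y\in\Pi^w$, $\mathbf y'\in\Pi^a$, $\mathbf y''\in\Pi^\epsilon$ and $\mathbf z\in(\PP^m\setminus\Pi)^v$. We claim that the following open conditions hold.
\begin{enumerate}[(A)]
\item No nonzero element of $T$ vanishes on $\mathbf y$.
\item No nonzero form of degree $q$ on $\Pi$ is singular on $\mathbf y,\mathbf y'$ and vanishes on $\mathbf y''$.
\item No nonzero form $g$ of degree $q-1$ on $\PP^m$ is singular on $\mathbf z$, vanishes on $\mathbf y'$, and has $g|_\Pi$ singular on $\mathbf y''$.
\end{enumerate}
Condition (A) holds because $\dim T\leq w$. Condition (B) follows from the Alexander--Hirschowitz theorem on $\Pi$, since $b_q=m(w+a)+\epsilon$.

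For (C), note that any $\epsilon<m$ points lie on a hyperplane. So $(\mathbf z,\mathbf y'')$ is projectively equivalent to a general tuple in~$\PP^m$. By \eqref{eq:numerics} we have $e(v+\epsilon)\leq N_{q-1}$. As $q-1\geq5$, singularity at these points imposes independent conditions in degree $q-1$. The $ev+m\epsilon$ of these conditions that appear in (C) thus leave a space of dimension~$a$.

This space contains no nonzero multiple of $x_0$. Indeed, the quotient would be a form of degree $q-2\geq4$ singular on $\mathbf z$. The inequality $ev\geq N_{q-2}+e$ excludes the exceptional cases of the Alexander--Hirschowitz theorem and shows that no such form exists. So the space restricts injectively to $\Pi$, and $a$ general points of $\Pi$ reduce it to zero. This proves~(C).

Let $U_1$ be the space of forms of degree $q$ that are singular on $\mathbf z$ and $\mathbf y'$, and whose restriction to $\Pi$ is singular on~$\mathbf y$. If $x_0g\in U_1$, then $g$ is singular on $\mathbf z$ and vanishes on~$\mathbf y'$. Hence (B) and (C) are the hypotheses of Lemma~\ref{lem:horace} for $U_1$ and~$\mathbf y''$. Adding the resulting $\epsilon$ points to $\mathbf z$ and $\mathbf y'$, we obtain a tuple $\mathbf z'$ of $\sigma-w$ points with the following property.
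\begin{enumerate}
\item[(D)] No nonzero form $g$ of degree $q$ is singular on $\mathbf z'$ and has $g|_\Pi$ singular on $\mathbf y$.
\end{enumerate}
This is an open condition on $\mathbf z'$, so we may move $\mathbf z'$ off~$\Pi$.

Finally, let $U_2$ be the space of forms $f$ of degree $q+1$ that are singular on $\mathbf z'$ and satisfy $f|_\Pi\in T$. Conditions (A) and (D) give the hypotheses of Lemma~\ref{lem:horace} for $U_2$ and~$\mathbf y$. This provides the remaining $w$ points. The conclusion is an open condition, so it holds for general points.
\end{proof}

\subsection{Colliding the points}

After renumbering, assume that the coordinates $x_1,\dots,x_m$ are algebraically independent on~$\V$. Let $\mathcal P_i$ be the space of polynomials of degree at most $i$ in these coordinates.

\begin{prop}\label{prop:collide}
Let $\mathcal P_8\subset L\subset\C[\V]$, and let $t$ be an integer with $\dim L\leq(t+\sigma)e$. Assume that
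\begin{equation}\label{eq:small}
\frac{\dim M}{\rho(M)}\leq t-\frac{m-2}2\qquad\text{for all nonzero $M\subset L$ with $\rho(M)\leq m$.}
\end{equation}
Then $\delta_{t+\sigma}(L)=0$.
\end{prop}
\begin{proof}
Taking $\dim M=1$ shows that $t\geq1$. Choose a smooth point $o\in\V$ at which $x_1,\dots,x_m$ are local coordinates, and center them at~$o$. Let $L^{(i)}$ be the subspace of $L$ that vanishes to order at least $i$ at~$o$. Since $\mathcal P_{q+1}\subset L$ and $b_{q+1}\geq b_q\geq mw\geq2w$, we have
\begin{align*}
\dim L^{(q+1)}&=\dim L-N_q\leq te+w,\\
\dim L^{(q+2)}&=\dim L-N_{q+1}\leq te-w\leq te-\tbinom e2.
\end{align*}
Lemma~\ref{lem:count}(b) gives $\delta_t(L^{(q+1)})\leq w$. Lemma~\ref{lem:count}(a) gives $\delta_t(L^{(q+2)})=0$: its hypothesis follows from \eqref{eq:small} when $\rho(M)\leq m$, and from the last display when $\rho(M)=e$.

Let $\mathbf x$ be a general $t$-tuple. Choose a basis $(f_i)$ of $L(\mathbf x)$ whose lowest order Taylor forms $f_i^0$ at $o$ are linearly independent, and let $k_i:=\deg f_i^0$. By the two bounds above, all $k_i\leq q+1$, with equality at most $w$ times. So the $f_i^0$ lie in $\mathcal P_q\oplus T$, where $T$ is a space of forms of degree $q+1$ with $\dim T\leq w$.

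Homogenize and apply Lemma~\ref{lem:model}. We get points $\zeta_1,\dots,\zeta_\sigma\in\C^m$ such that the vectors of values and first derivatives of the $f_i^0$ at these points are linearly independent. As $\tau\to0$, the functions $\tau^{-k_i}f_i(\tau\zeta)$ converge to $f_i^0(\zeta)$, together with their derivatives. So the same independence holds for the $f_i$ at the points of $\V$ with local coordinates $\tau\zeta_1,\dots,\tau\zeta_\sigma$, for small $\tau\neq0$. Adding these points to $\mathbf x$ reduces $L(\mathbf x)$ to zero.
\end{proof}

\subsection{Checking the hypothesis}

We use the classical lower bound for the Hilbert function of an irreducible variety that affinely spans~$\C^n$:
\begin{equation}\label{eq:hilb}
H_\V(i)\geq\binom{m+i}{m}+c\binom{m+i-1}{m}\qquad(i\geq1).
\end{equation}
It follows by induction on the dimension of the projective closure. A general hyperplane section spans its hyperplane, is irreducible if $m\geq2$, and has Hilbert function at most $H_\V(i)-H_\V(i-1)$. A finite set spanning $\PP^c$ has Hilbert function at least $c+1$ in positive degrees.

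\begin{lem}\label{lem:margin}
Assume that $\V$ affinely spans $\C^n$, that $c\geq1$, $k\geq8$, and $\theta_{k-1}\leq1$. Every nonzero $M\subset L_k$ with $\rho(M)\leq m$ satisfies
\[
D-e\,\frac{\dim M}{\rho(M)}\geq\frac{13}{8}N_6.
\]
\end{lem}
\begin{proof}
A one-dimensional $M$ has the same ratio $\dim M/\rho(M)$ as the span of $1$ and~$x_1$. So we may assume that $\rho(M)\geq2$. Put
\[
\lambda:=\max_{1\leq j<m}\beta_j/\beta_m,\qquad h:=H_\V(k-1),\qquad g:=g_{m-1}=D-h.
\]
Lemma~\ref{lem:section} gives
\[
e\,\frac{\dim M}{\rho(M)}\leq\lambda\,\frac{n+k}{n}\,g,\qquad g\leq\frac nk\,h.
\]
Since $\lambda\geq\beta_{m-1}/\beta_m=\frac em\cdot\frac n{n+k}$, the number $1-\lambda\frac{n+k}n$ is negative. Therefore
\begin{equation}\label{eq:gap}
D-e\,\frac{\dim M}{\rho(M)}\geq h+\Bigl(1-\lambda\,\frac{n+k}n\Bigr)g\geq\frac hk\,(n+k)(1-\lambda).
\end{equation}

We claim that $(c+1)(n+k)(1-\lambda)\geq2k-3$. There are two cases.
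\begin{itemize}
\item Suppose that $\lambda=\beta_{m-1}/\beta_m$. The left side is then $(c+1)(k-1-c/m)$. We have $c\leq m(k-2)$, since otherwise \eqref{eq:beta} in degree $k-1$ would give $\theta_{k-1}>1$. The expression is concave in $c$, and is at least $2k-3$ at both $c=1$ and $c=m(k-2)$.
\item Otherwise $\lambda=\theta_k$ and $\beta_1>\beta_2$, so $c>2(k-1)$ by~\eqref{eq:beta}. Also $\theta_k\leq1-\frac{m-1}{n+k}$ by \eqref{eq:theta} and $\theta_{k-1}\leq1$. Hence $(n+k)(1-\lambda)\geq1$.
\end{itemize}
This proves the claim. By \eqref{eq:hilb} we have $h\geq(c+1)N_{k-2}$. So the right side of \eqref{eq:gap} is at least $\frac{2k-3}{k}N_{k-2}\geq\frac{13}8N_6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Replacing $\C^n$ by the affine span of $\V$ does not increase $\theta_{k-1}$, so we may assume that $\V$ spans~$\C^n$. If $c=0$, the statement is the Alexander--Hirschowitz theorem. Let $c\geq1$.

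It suffices to treat $s=\lfloor D/e\rfloor$ and $s=\lceil D/e\rceil$. In both cases $se\geq D-m\geq N_8$, by~\eqref{eq:hilb}. Choose a subspace $\mathcal P_8\subset L\subset L_k$ of dimension $\min\{D,se\}$, and put $t:=s-\sigma$. Then
\[
e\Bigl(t-\frac{m-2}2\Bigr)\geq D-C,\qquad\text{where }C:=m+e\sigma+\frac{e(m-2)}2.
\]
For $m=2$ we have $C=41<\frac{13}8\cdot28=\frac{13}8N_6$. For $m\geq3$ we have $C\leq N_6+m^2+2m-1\leq\frac{13}8N_6$. So Lemma~\ref{lem:margin} implies \eqref{eq:small}, and Proposition~\ref{prop:collide} gives $\delta_s(L)=0$.

Thus $s$ general points impose at least $\dim L=\min\{D,se\}$ conditions on~$L_k$, which is the most they can impose. The statement about real polynomials follows from~\eqref{eq:transfer}.
\end{proof}

\section{Examples}\label{s:ex}

We finish with examples that show where the bounds are attained and how much they save.

\subsection{Unions of linear spaces}

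\begin{exmp}
Let $\V$ be a union of $r$ real lines whose affine span has dimension $2r-1$. Then $\LL_{2d}$ is the direct sum of its restrictions to the lines, so $D=r(2d+1)$. Each line needs $d+1$ samples. Hence $S_{\min}=(D+r)/2$, and the upper bound of Corollary~\ref{cor:alg} is attained. The bound $r\lceil D/2\rceil$ is quadratic in $r$ here.
\end{exmp}

\begin{exmp}
Take a graph on $n$ vertices, none of them isolated. Let $\V\subset\C^n$ be the union of the coordinate planes given by its edges, and let $\LL$ be the space of linear forms. Then $S_{\min}$ is the size of a smallest edge cover. Minimizing the number of samples therefore contains the matching problem for general graphs, which explains the parity terms in~\eqref{eq:minmax}.
\end{exmp}

\subsection{Cylinders over curves}

\begin{exmp}[The threshold is sharp]\label{ex:sharp}
Let $2\leq m<n$ and $k\geq1$. Consider the smooth variety $\V=\mathcal C\times\C^{m-1}$, where
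\[
\mathcal C:=\{(\tau,\tau^{k+1},\dots,\tau^{(k+1)^c}):\tau\in\C\}\subset\C^{c+1}.
\]
By uniqueness of expansions in base $k+1$, no nonzero polynomial of degree at most $k$ vanishes on~$\V$. So $D=\binom{n+k}k$. The polynomials in the first $c+1$ variables form a subspace $M$ with $\dim M=\binom{c+1+k}k$ and $\rho(M)=2$. Thus $\dim M/\rho(M)=\theta_kD/e$, and the upper bound on $\mu$ in Theorem~\ref{thm:approx} is attained in every degree.

Now let $k\geq8$ and $\theta_{k+1}\geq1$. Then $\theta_k-1\geq\frac{m-1}{n+k}$ by \eqref{eq:theta}, and $D\geq\binom{n+k}3\geq15(n+k)$. Hence $(\theta_k-1)D\geq2e$, and every tangent-poised set has
\[
|Z|\geq\frac{\theta_kD}{2e}\geq\frac D{2e}+1>\Bigl\lceil\frac D{2e}\Bigr\rceil.
\]
\end{exmp}

\begin{rem}[Remaining cases]
Fix $2\leq m<n$, and ask for which $d\geq4$ the count $\lceil D/(2m+2)\rceil$ is valid for $\LL_{2d}$ on all irreducible varieties. Theorem~\ref{thm:exact} and Example~\ref{ex:sharp} answer this unless $\theta_{2d-1}>1>\theta_{2d+1}$, which happens for at most one~$d$. We do not settle that value, nor the case $d=3$. The theorem does not extend to $d=2$: on $\C^4$ we have $D=70$, and seven samples fail because of the exception $(m,s)=(4,14)$. Theorem~\ref{thm:approx} applies in all these cases.
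\end{rem}

\subsection{Rotation matrices}

\begin{exmp}
Let $\V=SO(N,\C)$ with $N\geq5$. A symmetry argument, as in~\cite{BC}, shows that $\mu(L_k)=D/e$ in every degree. Indeed, $\rho(M+M')+\rho(M\cap M')\leq\rho(M)+\rho(M')$, so the subspaces with $\dim M=\mu\,\rho(M)$ are closed under sums. The largest one is invariant under left and right translations. The map $\phi_M$ is then everywhere defined and equivariant, and the kernel of its differential at the identity is an ideal of the simple Lie algebra~$\mathfrak{so}_N$. Hence $\rho(M)$ is $1$ or $e$, and $\mu=D/e$.

For $N=10$ and $d=1$ we have $m=45$. Decomposing $L_2$ into matrix coefficients of irreducible representations gives $D=1+10^2+45^2+54^2=5042$. The formulation of~\cite{CP} needs $2521$ samples. By Theorem~\ref{thm:approx}, $66$ tangent samples suffice, and at least $55$ are necessary.
\end{exmp}

\end{document}
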